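# Robust multi-stage matroid problems under convex uncertainty: the price of not knowing future costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base of a matroid of rank $r$ is bought over $T$ stages, at costs that come from a convex uncertainty set and are revealed stage by stage. The optimal worst-case cost is compared with the worst-case cost of a decision maker who knows the scenario in advance. It is shown that, for every matroid, the supremum of this ratio over all $T$ and all convex sets is exactly $\Phi_r$, where $\Phi_1=1$ and $\Phi_{k+1}=\Phi_k/(1-e^{-\Phi_k})$. Thus it equals $\ln r+\ln\ln r+o(1)$. For $T$ stages and arbitrary rank, the largest ratio is $(\frac12+o(1))T$, which is also the threshold of polynomial-time approximability unless P = NP. Both upper bounds are achieved by efficient deterministic policies. The results apply to the selection, representatives selection and spanning tree problems.

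## 1 Introduction

A combinatorial object, such as a spanning tree, often need not be bought all at once. Its elements can be acquired over time, while their costs change. In the robust approach one knows only a set $\mathcal U$ of possible cost scenarios, and seeks a way of buying whose largest total cost is as small as possible. Under the worst scenario even a clairvoyant buyer must pay some amount $LB$. Anything paid beyond $LB$ is the price of not knowing the future.

Most known results concern two stages. For explicitly listed scenarios, the two-stage spanning tree problem has a logarithmic approximation [8]. Two-stage selection problems under budgeted uncertainty are classified in [2]. General convex sets were studied by Goerigk, Kasperski and Zieliński [3], who use $LB$ to bound approximation ratios. For the selection problem under polyhedral uncertainty, their results place the largest ratio of the optimum to $LB$ between $4/3$ and $2$. For the shortest path problem they show that it is unbounded. The same lower bound drives the branch and bound method of [10].

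Less is known for more stages. Hardness in the polynomial hierarchy under discrete budgeted costs was proved in [4]. Approximation algorithms exist for multi-stage covering with uncertain demands [5], and for maintaining a matroid base under changing costs [6]. We are not aware of any bound on the ratio to $LB$ for matroid bases under general convex cost uncertainty with more than two stages.

In this paper we ask whether convexity keeps this ratio bounded when further stages are added, and if not, how fast it grows. The model is given in Section 2. In Section 3 we construct instances whose ratio tends to $\Phi_r=\ln r+\ln\ln r+o(1)$ in every matroid of rank $r$, and instances with $T$ stages and ratio $T/2-O(\sqrt{T\log T})$. We turn the latter bound into an NP-hardness result, and show that the same orders of growth occur when the stages are independent. In Section 4 we describe a fractional solution by at most $r$ numbers and examine how they change. In Section 5 we use them to construct a policy with ratio $\Phi_r$ and a policy with ratio at most $\frac{T+1}2+\frac16\ln T$. The last section lists the remaining questions.

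## 2 Problem formulation

Let $M$ be a matroid of rank $r\ge1$ on a set $E$ of $n$ elements, given by a rank oracle. We write $\operatorname{cl}(S)$ for the closure of $S\subseteq E$, and $\kappa(S)=r-\operatorname{rank}(S)$ for its corank. For a vector $z$, let $z(S)=\sum_{i\in S}z_i$. The $i$th unit vector is $\mathbf 1_i$, and $[k]=\{1,\dots,k\}$.

The Selection, Representatives Selection and Spanning Tree problems correspond to uniform, partition and graphic matroids. Each contains as a special case the *free matroid*, whose only base is $E$. This is the core problem of [3].

A *scenario* is a sequence $c=(c^1,\dots,c^T)$ of cost vectors. It belongs to a known nonempty compact convex set $\mathcal U\subset\mathbb R_+^{nT}$, which may link the stages arbitrarily. In stage $t$, a *policy* buys a set $X_t\subseteq E$ determined by $c^1,\dots,c^t$. These sets must be disjoint and their union must be a base. The *robust multi-stage problem* is

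$$OPT=\inf_{\text{policies}}\ \sup_{c\in\mathcal U}\ \sum_{t\in[T]}c^t(X_t).$$

The problem of [3] is the case in which $T=2$ and $c^1$ is fixed. The clairvoyant lower bound is

$$LB=\max_{c\in\mathcal U}\ \min_{B\text{ base}}\ \sum_{i\in B}\min_{t\in[T]}c_i^t .$$

Let $\operatorname{gap}(M,T)$ be the smallest $\alpha$ such that $OPT\le\alpha\, LB$ for every such set $\mathcal U$.

A *plan* is a sequence $y=(y^1,\dots,y^T)$ of nonnegative vectors whose sum lies in the base polytope of $M$. Its value is $\operatorname{val}(y)=\max_{c\in\mathcal U}\sum_t c^t\cdot y^t$. The following minimax argument is the one used in [3].

**Observation 1.** *$LB$ is the minimum value of a plan.*

*Proof.* For fixed $c$, the function $\sum_t c^t\cdot y^t$ is minimized over plans by taking each element in its cheapest stage and choosing a cheapest base. The minimax theorem allows us to exchange this minimum with the maximum over $\mathcal U$. ∎

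Thus $\operatorname{gap}(M,T)$ is also the gap of the natural convex relaxation. The ellipsoid method finds an optimal plan in polynomial time if $\mathcal U$ is a polytope given by vertices or inequalities, and a plan of any prescribed accuracy if $\mathcal U$ is an ellipsoid.

Both assumptions of the model are needed for the bounds below, even when $T=2$. Take the free matroid with unit first-stage costs and the nonconvex set $\{r\mathbf 1_i:i\in E\}$ of second-stage costs. Then $OPT=r$ and $LB=1$. If instead we keep convexity but replace bases by paths, the ratio can be $n/2$ although every path has two arcs [3, Observation 2].

To state the results, define for $v\ge0$

$$\psi(v)=\frac{e^v-1}{v},\qquad \tau(v)=\frac{v}{1-e^{-v}}=v+\frac1{\psi(v)},$$

with $\psi(0)=\tau(0)=1$. We use two sequences:

$$\Phi_0=0,\quad \Phi_{k+1}=\tau(\Phi_k);\qquad\qquad \rho_1=1,\quad\rho_{k+1}=\frac1{1-e^{-1/\rho_k}}.$$

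For example, $\Phi_1=1$, $\Phi_2=\rho_2=e/(e-1)$, $\Phi_3\approx1.991$ and $\rho_3\approx2.134$.

**Lemma 1.** *For every $v\ge0$,*

$$\psi(v)+1-1/\tau(v)\le\psi(\tau(v))\le\psi(v)+1.\tag{1}$$

*Furthermore, $\Phi_r=\ln r+\ln\ln r+o(1)$ and $\frac{T+1}2\le\rho_T\le\frac{T+1}2+\frac16\ln T$.*

*Proof.* Put $d=1/\psi(v)\in(0,1]$ and $b=\tau(v)=v+d$. Then $e^v=b/d$, so $\psi(b)=e^d/d-1/b$. Now (1) follows from $1+d\le e^d\le1+d+d^2$ and from $bd=(v/2)^2/\sinh^2(v/2)\le1$, where $bd=1$ if $v=0$.

Since $\tau$ is continuous and $\tau(v)>v$, we have $\Phi_k\to\infty$. Summing (1) gives $\psi(\Phi_r)=(1+o(1))r$. Hence $\Phi_r=\ln r+\ln\Phi_r+o(1)$, which yields the expansion.

Finally, $\rho_{k+1}=\rho_k\tau(1/\rho_k)$, and $\tau(v)=\frac v2+\frac v2\coth\frac v2$ lies between $1+\frac v2$ and $1+\frac v2+\frac{v^2}{12}$. Thus $\frac12\le\rho_{k+1}-\rho_k\le\frac12+\frac1{12\rho_k}$. The left inequality gives $\rho_k\ge(k+1)/2$, and summing the right one finishes the proof. ∎

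## 3 Lower bounds and hardness results

Each proof in this section describes an adversary who builds a scenario while watching the policy. The adversary's first move is a fixed vector. The lower bounds on the ratio therefore remain valid if the first-stage costs are required to be known in advance.

### 3.1 Fixed rank

**Theorem 1.** *Every matroid $M$ of rank $r$ satisfies $\sup_T\operatorname{gap}(M,T)\ge\Phi_r$, even for uncertainty sets with a single budget constraint.*

*Proof.* Let $[r]$ be a base and let $N$ be a large integer. Divide $T=rN$ stages into $r$ consecutive blocks of length $N$. Put $\underline c_i^t=0$ if $i\in[r]$ and $t$ lies in block $i$, and $\underline c_i^t=\Phi_r$ otherwise. Let

$$\mathcal U=\{\underline c+\delta:\ \delta\ge0,\ \|\delta\|_1\le N\}.$$

Spreading each $i\in[r]$ evenly over its block gives a plan of value $1$, so $LB\le1$. Any purchase at nominal cost $\Phi_r$ already proves the bound. We may thus assume that each $i\in[r]$ is bought in block $i$.

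We define numbers $\varphi_k$ such that, with $k$ blocks and budget $NW$ left, the adversary can force a further payment of $\varphi_kW$. Let $\varphi_0=0$. Given $B=\varphi_{k-1}<N$, put

$$u_0=0,\qquad u_l=u_{l-1}+(1-Bu_{l-1})/N\quad(l\in[N]).$$

Then $1-Bu_l=(1-B/N)^l$, so the $u_l$ increase.

Suppose that $l$ stages of the current block remain, its element is unbought, and the budget is $NW$. We claim that the adversary can force $W/u_l$. It sets the price of the element to $NW(1-u_{l-1}/u_l)$, which leaves the budget $NW'$ with $W'=Wu_{l-1}/u_l$. If the policy buys, its total further payment is at least

$$NW(1-u_{l-1}/u_l)+BW'=W/u_l.$$

If it waits, then $l\ge2$, and by induction it pays at least $W'/u_{l-1}=W/u_l$.

We can therefore take $\varphi_k=1/u_N$. This gives $\varphi_1=1$ and $\varphi_k=\varphi_{k-1}/(1-(1-\varphi_{k-1}/N)^N)$ for $k\ge2$. By induction, $\varphi_k\to\Phi_k$ as $N\to\infty$. ∎

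### 3.2 Fixed number of stages

Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[0,1]$, and define

$$\lambda_T=\max_{a>0}\ a\cdot\Pr[\xi_1+\dots+\xi_T>a].$$

Hoeffding's inequality with $a=\frac12(T-\sqrt{T\ln T})$ gives $\lambda_T\ge T/2-\sqrt{T\ln T}$ for $T\ge3$.

One construction will give both a gap and a hardness result. Fix an integer $N\ge T$. Let $P$ be the set of *profiles* $p=(p_1,\dots,p_T)$ whose entries are positive multiples of $1/N$ with sum $1$. Let $(\Omega,\mathcal E)$ be a $d$-uniform hypergraph with a probability distribution $w$ on its vertices.

We take the free matroid on $E=P\times\Omega$. For each $t\in[T]$, $p\in P$ and $K\in\mathcal E$ there is a *basic scenario*. Under it, each element of $\{p\}\times K$ costs $1/(dp_t)$ in stage $t$, and all other costs are zero. The set $\mathcal U$ is the convex hull of $0$ and the basic scenarios.

For $a>0$, let $q$ be the probability that some $p\in P$ satisfies $\xi_t>ap_t$ for all $t$. Then

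$$\liminf_{N\to\infty}q\ge\Pr[\xi_1+\dots+\xi_T>a].\tag{2}$$

Indeed, suppose that all $\xi_t>a/N$ and $\sum_t\xi_t\ge a(1+T/N)$. The integers $\lceil N\xi_t/a\rceil-1$ are then positive and have sum at least $N$. Decreasing them to positive integers with sum $N$ and dividing by $N$ gives a suitable profile.

**Lemma 2.** *If every vertex set containing no hyperedge has weight at most $\epsilon$, then $OPT\ge a(q-T|P|\epsilon)$.*

*Proof.* Put $\beta=|P|\epsilon$. Draw a vertex $v_p$ from $w$ for each $p\in P$, independently of one another and of $\xi$. For $i=(p,v)$, write $p_t(i)=p_t$, and let $A_i^t$ be the event that $v_p=v$ and $\xi_s>ap_s$ for all $s\in\{t,\dots,T\}$. Define

$$F_t(R)=\Pr\Big[\bigcup_{i\in R}A_i^t\Big],\qquad R\subseteq E,\ t\in[T+1].$$

In particular, $F_1(E)=q$.

*The move in stage $t$.* Let $R$ be the set of unbought elements. Order $R'=\{i\in R:ap_t(i)<1\}$ by nondecreasing $p_t(i)$. Let $g_i$ be the probability that $i$ is the first element of $R'$ for which $A_i^{t+1}$ occurs, and put $g_i=0$ outside $R'$. This is Edmonds' greedy vector for the submodular function $F_{t+1}$. We have $g(E)\le1$ and $g_{(p,v)}\le w_v$. Moreover, for every $X\subseteq R$,

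$$F_{t+1}(R\setminus X)\ge g(E\setminus X),\qquad F_t(R)=\sum_i g_i\,(1-ap_t(i)).\tag{3}$$

For the equality, note that some $A^t_i$ with $i\in R$ occurs exactly when the first element $i$ just described exists and satisfies $\xi_t>ap_t(i)$. The variable $\xi_t$ is independent of the events $A^{t+1}_i$.

Starting from $g$, repeatedly find a set $\{p\}\times K$, $K\in\mathcal E$, inside the support. Subtract the largest multiple of its indicator that keeps the vector nonnegative. Let $g'\le g$ be the total vector subtracted. For each $p$, the support of the remainder contains no hyperedge, so $g(E)-g'(E)\le\beta$.

The adversary announces $c^t=ag'$. This is a nonnegative combination of the basic scenarios of stage $t$, with total coefficient

$$\sigma_t=a\sum_i p_t(i)g'_i\le g(E)-F_t(R)\le1-F_t(R).\tag{4}$$

If the policy buys $X$, then (3) and (4) give

$$c^t(X)/a+F_{t+1}(R\setminus X)\ge g(E)-\beta\ge F_t(R)+\sigma_t-\beta.$$

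Consequently, the amount $\Pi$ paid before stage $t$ satisfies

$$\Pi/a+F_t(R)\ge q+\sum_{s<t}\sigma_s-(t-1)\beta.\tag{5}$$

*Feasibility.* The adversary makes the above move only while $\Pi<a(q-T\beta)$, and announces zero costs afterwards. Whenever the move is made, (5) gives $\sum_{s<t}\sigma_s\le F_t(R)$. By (4), $\sum_{s\le t}\sigma_s\le1$, so the scenario stays in $\mathcal U$.

If the adversary stops early, the bound holds. Otherwise it follows from (5) with $t=T+1$ and $R=\emptyset$. ∎

**Theorem 2.** *For every $T$, we have $\sup_M\operatorname{gap}(M,T)\ge\lambda_T$, even for free matroids.*

*Proof.* Take the hypergraph with one vertex and one hyperedge, so that $d=1$ and $\epsilon=0$. Then $\mathcal U=\{c\ge0:\sum_{t,p}p_tc_p^t\le1\}$, and the plan $y_p^t=p_t$ shows that $LB\le1$. Apply Lemma 2 and (2). ∎

The hardness proof uses the following result of Guruswami and Lee.

**Theorem 3 ([7]).** *Fix integers $Q,N\ge2$ and $\epsilon>0$. Given a $QN$-uniform hypergraph, it is NP-hard to distinguish between the following cases:*

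*(i) the vertices can be colored with $N$ colors so that every hyperedge contains each color at least $Q-1$ times;*

*(ii) every vertex set containing no hyperedge has measure at most $\epsilon$.*

**Theorem 4.** *Fix $T$ and a constant $1\le\alpha<\lambda_T$. It is NP-hard to approximate $OPT$ within $\alpha$, even for free matroids and polytopes $\mathcal U$ given by their vertices. Unless P = NP, no polynomial-time policy has worst-case cost at most $\alpha\cdot OPT$ on all such instances.*

*Proof.* By (2), choose a rational $a$ and an integer $N$ with $aq>\alpha$. Then choose $\epsilon$ and $Q$ so that

$$L:=a(q-T|P|\epsilon)>\alpha(1+N/Q).$$

Apply the construction to a hypergraph from Theorem 3, with $d=QN$. The instance has polynomial size. In case (ii), Lemma 2 gives $OPT\ge L$.

In case (i), for each profile $p$ divide the colors into groups of sizes $Np_1,\dots,Np_T$. Buy $(p,v)$ in stage $t$ if the color of $v$ is in group $t$. The number of vertices of a hyperedge with colors in this group is at most

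$$QN-(N-Np_t)(Q-1)\le dp_t+N.$$

Since $dp_t\ge Q$, the cost under each basic scenario is at most $1+N/Q$. Hence $OPT\le1+N/Q$, which proves the first assertion.

For the second, note that the adversary of Lemma 2 runs in polynomial time. Each $g_i$ is a difference of two values of $F_{t+1}$. To evaluate $F_{t+1}(R)$, split $[0,1]^T$ into a constant number of boxes at the numbers $ap_s$. On each box, the conditional probability is $1-\prod_p(1-w(\{v:(p,v)\in R\}))$, with the product over the profiles satisfying $\xi_s>ap_s$ for all $s>t$.

Run the given policy against this adversary, and abort if a move would make $\sum_s\sigma_s$ exceed $1$. In case (ii), the run is completed and costs at least $L$. In case (i), it is aborted or costs less than $L$. ∎

### 3.3 Independent stages

The preceding adversaries carry a budget from one stage to the next. The ratio grows even without this ability.

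**Theorem 5.** *Let $M$ have rank $r$, and let $s\le\min\{T,\log_2r\}$ be a positive even integer. There is a product set $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_T$ with $LB\le2$ and $OPT\ge s/8$.*

*Proof.* We use $s$ stages and the free matroid whose elements are the subsets $J\subset[s]$ of size $s/2$. There are at most $r$ of them, so they can be identified with part of a base of $M$. The rest of that base is given cost $0$, and all other unused element-stage pairs are given cost $s$.

Put $\underline c_J^t=0$ if $t\in J$ and $\underline c_J^t=s$ otherwise. Let $\mathcal U_t=\{\underline c^t+\delta:\delta\ge0,\|\delta\|_1\le1\}$. The plan with $y_J^t=2/s$ for $t\in J$ has value $2$. To bound $OPT$, we may assume that each $J$ is bought in a stage $t\in J$.

Let $\omega=1/(4e)$, and give each set of stages $K$ the weight $\omega^{|K|}$. Let $Z_t(R)$ be the total weight of the sets $K\subseteq\{t,\dots,s\}$ that meet every member of $R$. In stage $t$, let $R$ be the family of unbought elements, and put $R_0=\{J\in R:t\notin J\}$. Then

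$$Z_t(R)=Z_{t+1}(R)+\omega Z_{t+1}(R_0).$$

Charge each $K$ counted in $Z_{t+1}(R_0)$ but not in $Z_{t+1}(R)$ to one member of $R$ that it misses. Let $\delta_J$ be the weight charged to $J$ divided by $Z_{t+1}(R_0)$, with $\delta=0$ if this denominator vanishes. Then $\|\delta\|_1\le1$.

Suppose the policy buys $X\subseteq R\setminus R_0$ and pays $\pi_t=\delta(X)$. A set $K$ counted in $Z_{t+1}(R\setminus X)$ either meets every member of $R$ or is charged to a member of $X$. Using $x\le e^{x/e}$, we obtain

$$Z_{t+1}(R\setminus X)\le Z_{t+1}(R)+\pi_tZ_{t+1}(R_0)\le\max\{1,\pi_t/\omega\}Z_t(R)\le e^{4\pi_t}Z_t(R).$$

A set meeting all subsets of size $s/2$ has more than $s/2$ members. So the initial value of $Z$ is at most $2^s\omega^{s/2}=e^{-s/2}$. Its final value is $Z_{s+1}(\emptyset)=1$. Therefore $\sum_t\pi_t\ge s/8$. ∎

## 4 The masses of a plan

A policy needs to measure how well the unused part $z\ge0$ of a plan can complete the set $S$ already bought. In a free matroid, the numbers $z_i$, $i\notin S$, provide this information. In general we use the principal partition of $M/S$; see [1] for this classical theory and [11] for its use in online selection. Lemma 3 is standard, and we prove it in the form needed here.

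For $\theta\ge0$, define

$$f_\theta(G)=\theta\kappa(G)-z(E\setminus G),\qquad h_{S,z}(\theta)=\max_{S\subseteq G\subseteq E}f_\theta(G).$$

The function $f_\theta$ is supermodular and does not decrease when a set is replaced by its closure. Hence there is a largest maximizer $G(S,\theta)$, and it is a flat.

**Lemma 3.** *Fix $z\ge0$.*

*(a) If $S\subseteq S'$, then $G(S,\theta)\subseteq G(S',\theta)$, with equality if $S'\subseteq G(S,\theta)$.*

*(b) There is a unique nonnegative nondecreasing vector $m=m(S,z)$ of length $\kappa(S)$ such that*

$$h_{S,z}(\theta)=\sum_j(\theta-m_j)^+,\qquad \kappa(G(S,\theta))=|\{j:m_j<\theta\}|.$$

*(c) As $\theta$ grows from $0$, the flat $G(S,\theta)$ shrinks from $E$ to $\operatorname{cl}(S)$. It changes only immediately after the values $m_j$.*

*Proof.* Let $S\subseteq S'$ and $\theta'\le\theta$, and write $G=G(S,\theta)$, $G'=G(S',\theta')$. Supermodularity and $\kappa(G)\le\kappa(G\cap G')$ give

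$$f_{\theta'}(G\cup G')-f_{\theta'}(G')\ge f_{\theta'}(G)-f_{\theta'}(G\cap G')\ge f_\theta(G)-f_\theta(G\cap G')\ge0.$$

Thus $G\subseteq G'$, which proves both monotonicity statements. The equality in (a) follows from the definition of the largest maximizer.

The function $h_{S,z}$ is convex and piecewise linear, and vanishes at $0$. Its slopes are nonnegative integers, the last being $\kappa(S)$. Its left derivative at $\theta>0$ is the smallest corank of a maximizer, namely $\kappa(G(S,\theta))$. This proves (b). Part (c) follows because nested flats of equal corank coincide. ∎

We call the entries of $m(S,z)$ the *masses*. One submodular minimization evaluates $h_{S,z}$ at a point, and intersecting supporting lines finds all breakpoints with $O(r)$ evaluations. The masses and the flats are therefore computable in polynomial time.

The next lemma shows that an operation on one element is no worse than the corresponding operation on one mass.

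**Lemma 4.** *Let $i\notin\operatorname{cl}(S)$ and $0<\eta\le z_i$. Let $\mu$ be the largest $\theta$ with $i\in G(S,\theta)$. Then $\mu$ is an entry of $m(S,z)$, $\mu\ge\eta$, and for all $\theta\ge0$,*

$$h_{S+i,z}(\theta)\le h_{S,z}(\theta)-(\theta-\mu)^+,\tag{6}$$

$$h_{S,z-\eta\mathbf 1_i}(\theta)\le h_{S,z}(\theta)-(\theta-\mu)^++(\theta-\mu+\eta)^+.\tag{7}$$

*Proof.* By Lemma 3(c), $\mu$ exists and is a mass. Let $G^-=G(S,\mu)$, and let $G^+$ be the value of $G(S,\theta)$ just after $\mu$. Both maximize $f_\mu$ over the supersets of $S$, and $i\in G^-\setminus G^+$. From $f_\mu(G^+\cup\{i\})\le f_\mu(G^+)$ we get $\mu\ge z_i\ge\eta$.

Inequality (6) is immediate for $\theta\le\mu$. Let $\theta>\mu$ and $H\supseteq S+i$. Supermodularity and the optimality of $G^+$ give $f_\mu(H\cap G^+)\ge f_\mu(H)$. Also $\kappa(H\cap G^+)\ge\kappa(H)+1$, because the flat $G^+$ avoids $i$. Hence

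$$h_{S,z}(\theta)\ge f_\theta(H\cap G^+)\ge f_\theta(H)+\theta-\mu,$$

which proves (6).

For (7), let $H$ be a flat attaining the maximum on the left. If $i\in H$, its value is $f_\theta(H)\le h_{S,z}(\theta)$, which suffices. Otherwise its value is $f_\theta(H)+\eta$, and (7) is immediate for $\theta\ge\mu$.

It remains to treat $i\notin H$ and $\theta<\mu$. Supermodularity and the optimality of $G^-$ give $f_\mu(H\cup G^-)\ge f_\mu(H)$. Since $H$ is a flat, $\kappa(H\cup G^-)\le\kappa(H)-1$. Hence

$$h_{S,z}(\theta)\ge f_\theta(H\cup G^-)\ge f_\theta(H)+\mu-\theta.$$

Thus $f_\theta(H)+\eta\le h_{S,z}(\theta)+(\theta-\mu+\eta)$, as required. ∎

## 5 Computing approximate policies

Both policies start from a plan $y$ and use no information about $\mathcal U$ other than $\operatorname{val}(y)$. They keep a number $W$, equal to $\operatorname{val}(y)$ minus the sum of the terms $c_i^ty_i^t$ processed so far. This number is always nonnegative. The initial vector $z=\sum_ty^t$ lies in the base polytope, so $z(E\setminus G)\ge\kappa(G)$ for every $G$. Therefore

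$$h_{\emptyset,z}(\theta)\le r(\theta-1)^+.\tag{8}$$

### 5.1 A guarantee depending on the rank

For $a>0$, put $\tau_a(v)=\tau(av)/a$. Thus $\tau_a(v)=v/(1-e^{-av})$ and $\tau_a(0)=1/a$. This function increases in $v$, and

$$-\frac{\partial}{\partial a}\tau_a(v)=\tau_a(v)\,(\tau_a(v)-v)>0.\tag{9}$$

For a positive vector $m$, sorted so that $m_1\le\dots\le m_k$, define

$$V(m)=\tau_{m_1}(\tau_{m_2}(\cdots\tau_{m_k}(0)\cdots)).$$

Put $V=0$ for the empty vector, and $V=\infty$ if some entry is zero. Note that $V(1,\dots,1)=\Phi_k$. The definition imitates the adversary of Theorem 1, who exhausts one element at a time. We will show that no other adversary does better.

**Lemma 5.** *If $0\le v\le b\le\tau_a(v)$ and $b>0$, then*

$$\tau_a'(b)\,b\,(b-v)\le\tau_a(b)\,(\tau_a(b)-\tau_a(v)).$$

*Proof.* By scaling, assume $a=1$. Since $b\tau'(b)=\tau(b)(1-1/\psi(b))$, the inequality is equivalent to $\psi(b)\le(1+b-v)\psi(v)$. This holds at $b=v$, and it holds at $b=\tau(v)$ by (1). It holds between these points because $\psi$ is convex. ∎

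Let $m_{-j}$ denote $m$ with its $j$th entry deleted.

**Lemma 6.** *(a) Let $m,m'$ be nonnegative vectors of equal length. If $\sum_j(\theta-m_j)^+\le\sum_j(\theta-m'_j)^+$ for all $\theta\ge0$, then $V(m)\le V(m')$.*

*(b) Let $m$ be positive and $0<\eta\le m_j$. Put $A=V(m)$, $B=V(m_{-j})$ and $u=1/V(m-\eta\mathbf 1_j)$. Then $B\le A$ and*

$$1-\eta A\le Au\,(1-\eta B).\tag{10}$$

*Proof.* On the cone $0<m_1\le\dots\le m_k$, the function $V$ is given by a smooth composition. Let $-D_j$ be the $j$th partial derivative of this composition. We first prove by induction on $k$ that

$$D_1\ge\dots\ge D_k\ge0,\qquad D_j\le V(m)\,(V(m)-V(m_{-j})).\tag{11}$$

For $j=1$, the second relation is an equality by (9). This also settles $k=1$.

Let $k\ge2$, $a=m_1$ and $b=V(m_2,\dots,m_k)$. For $j\ge2$, let $v_j$ be the value of $V$ after deleting both $m_1$ and $m_j$. By the chain rule and induction, $D_j=\tau_a'(b)D_j'$, where $D_2'\ge\dots\ge D_k'\ge0$ and $D_j'\le b(b-v_j)$. In particular, $v_j\le b$.

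The monotonicity of $\tau_a(v)$ in each argument gives $v_2\le v_j$, and then $b=\tau_{m_2}(v_2)\le\tau_a(v_j)$. Lemma 5 therefore applies and yields

$$D_j\le\tau_a(b)\,(\tau_a(b)-\tau_a(v_j))\le\tau_a(b)\,(\tau_a(b)-b)=D_1.$$

Since $\tau_a(b)=V(m)$ and $\tau_a(v_j)=V(m_{-j})$, this proves (11).

(a) Assume that $m'$ is positive, and sort both vectors. The identity

$$m_1+\dots+m_l=\max_{\theta\ge0}\Big(l\theta-\sum_j(\theta-m_j)^+\Big)$$

shows that every initial partial sum of $m-m'$ is nonnegative. In particular, $m$ is positive. Along the segment from $m'$ to $m$, the derivative of $V$ is $-\sum_jD_j(m_j-m_j')$. It is nonpositive by (11) and summation by parts, as in the usual criterion for Schur convexity.

(b) Relation (11) gives $B\le A$. The function $u(s)=1/V(m-s\mathbf 1_j)$ is nonincreasing and piecewise smooth. It is continuous on $[0,\eta]$, even if $\eta=m_j$, because $V$ is at least the reciprocal of the smallest entry. By (11),

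$$-u'(s)\le1-Bu(s)\le1-Bu(\eta).$$

Integration gives $1/A-u\le\eta(1-Bu)$, which is (10). ∎

**Policy 1.** Start with $S=\emptyset$, $z=\sum_ty^t$ and $W=\operatorname{val}(y)$. In stage $t$, process the elements $i$ with $\eta=y_i^t>0$ in any order, writing $\gamma=c_i^t$.

1. If $i\notin\operatorname{cl}(S)$, compute $m=m(S,z)$ and an index $j$ with $m_j=\mu$, where $\mu$ is given by Lemma 4. Put $A=V(m)$ and $B=V(m_{-j})$. Buy $i$ and add it to $S$ if
$$\gamma+(W-\gamma\eta)B\le WA.\tag{12}$$
2. In every case, decrease $z_i$ by $\eta$ and $W$ by $\gamma\eta$.

The policy uses polynomially many arithmetic operations, rank queries and evaluations of the exponential function.

**Theorem 6.** *Under every scenario, Policy 1 buys a base of total cost at most $\Phi_r\operatorname{val}(y)$.*

*Proof.* Let $\Pi$ be the amount paid so far. We show that after each processed element,

$$V(m(S,z))<\infty\qquad\text{and}\qquad \Pi+W\cdot V(m(S,z))\le\Phi_r\operatorname{val}(y).\tag{13}$$

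Initially this follows from (8) and Lemma 6(a).

If $i\in\operatorname{cl}(S)$, the masses do not change, since the maximum defining $h$ can be taken over flats. If $i$ is bought, then (6) and Lemma 6(a) bound the new value of $V$ by $B$, and (12) preserves (13).

Suppose that (12) fails. Then $\gamma(1-\eta B)>W(A-B)\ge0$, so $1-\eta B>0$. Using this inequality and then (10), we get

$$(W-\gamma\eta)(1-\eta B)<W(1-\eta A)\le WAu\,(1-\eta B),$$

where $u=1/V(m-\eta\mathbf 1_j)$. Since $W-\gamma\eta\ge0$, it follows that $u>0$ and $(W-\gamma\eta)/u\le WA$. By (7) and Lemma 6(a), the new value of $V$ is at most $1/u$. Thus (13) is preserved.

At the end $z=0$, so every remaining mass is zero. As $V$ is finite, there are no masses left, that is, $\kappa(S)=0$. The set $S$ is independent by construction. Hence it is a base, and (13) bounds its cost. ∎

### 5.2 A guarantee depending on the number of stages

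The second policy keeps only a lower bound $\mu$ on the smallest mass. The masses of $(S,z)$ are all at least $\mu$ exactly when $h_{S,z}(\mu)=0$. In each stage, the policy trades its present payment against a decrease of $\mu$. The analysis averages over a rounding threshold, an idea familiar from scheduling with rejection [9].

Fix an independent set $S$, a vector $z\ge0$ and a cost vector $c\ge0$. Number the elements so that $c_1\le\dots\le c_n$. Using the flats associated with $z$, define

$$X(\theta)=\{l\in[n]:\ l\notin G(S\cup[l-1],\theta)\}.$$

**Lemma 7.** *Let $x\ge0$ and $\mu>0$ satisfy $h_{S,x+z}(\mu)=0$. For every $\theta\in(0,\mu]$, the set $S\cup X(\theta)$ is independent and $h_{S\cup X(\theta),z}(\theta)=0$. Moreover,*

$$\int_0^\mu c(X(\theta))\,d\theta\le c\cdot x.$$

*Proof.* Each $l\in X(\theta)$ lies outside a flat containing $S\cup[l-1]$, which gives independence. Induction on $l$, using Lemma 3(a), shows that

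$$G(S\cup(X(\theta)\cap[l]),\theta)=G(S\cup[l],\theta).$$

For $l=n$ this flat is $E$, so $h_{S\cup X(\theta),z}(\theta)=0$.

The chain of flats $G(S\cup[l],\theta)$ grows strictly at each $l\in X(\theta)$. Hence $|X(\theta)\setminus[l]|\le\kappa(G(S\cup[l],\theta))$. By Lemma 3(b),

$$\int_0^\mu|X(\theta)\setminus[l]|\,d\theta\le h_{S\cup[l],z}(\mu)\le x(E\setminus[l]).$$

The last inequality holds because $\mu\kappa(G)-z(E\setminus G)\le x(E\setminus G)$ for all $G\supseteq S$. Multiply by $c_{l+1}-c_l$, where $c_0=0$, and sum over $l=0,\dots,n-1$. ∎

**Policy 2.** Start with $S=\emptyset$, $\mu=1$ and $W=\operatorname{val}(y)$, and put $\rho_0=0$. In stage $t$:

1. Put $z=\sum_{s>t}y^s$ and $W'=W-c^t\cdot y^t$. Form the sets $X(\theta)$ for $S$, $z$ and $c^t$.
2. Choose $\theta\in(0,\mu]$ minimizing $c^t(X(\theta))+\rho_{T-t}W'/\theta$.
3. Buy $X(\theta)$ and add it to $S$. Set $\mu=\theta$ and $W=W'$.

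By Lemma 3(c), $X(\theta)$ is a left-continuous step function with at most $nr$ breakpoints. In Step 2 it is enough to examine $\mu$ and the breakpoints in $(0,\mu)$.

**Theorem 7.** *Under every scenario, Policy 2 buys a base of total cost at most $\rho_T\operatorname{val}(y)$.*

*Proof.* We show that, before stage $t$, the amount $\Pi$ paid so far satisfies

$$\Pi+\rho_{T-t+1}W/\mu\le\rho_T\operatorname{val}(y),$$

and that $h_{S,\,y^t+\dots+y^T}(\mu)=0$. Both statements hold initially, the second by (8). Lemma 7, with $x=y^t$, preserves the second.

Let $\Lambda$ be the minimum in Step 2, and put $\rho=\rho_{T-t}$. For $t<T$, integrate the inequality $\Lambda\le c^t(X(\theta))+\rho W'/\theta$ over $[\mu e^{-1/\rho},\mu]$. Lemma 7 gives

$$\Lambda\mu\,(1-e^{-1/\rho})\le c^t\cdot y^t+W'=W.$$

Thus $\Lambda\le\rho_{T-t+1}W/\mu$. For $t=T$, integration over $(0,\mu]$ gives the same conclusion. This preserves the first statement.

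After the last stage, $\Pi\le\rho_T\operatorname{val}(y)$ and $\mu\kappa(S)=h_{S,0}(\mu)=0$. So $S$ is a base. ∎

The proof remains valid for rational numbers with $\tilde\rho_1=1$ and $\tilde\rho_{k+1}\ge1/(1-e^{-1/\tilde\rho_k})$. Hence the ratio $\rho_T+\epsilon$ is achieved in polynomial time with rational arithmetic.

Combining Theorems 6 and 7 with Observation 1, Lemma 1 and Section 3 answers the question of the introduction.

**Corollary 1.** *(a) Every matroid $M$ of rank $r$ satisfies*

$$\sup_T\operatorname{gap}(M,T)=\Phi_r=\ln r+\ln\ln r+o(1).$$

*(b) For $T\ge3$,*

$$\frac T2-\sqrt{T\ln T}\ \le\ \sup_M\operatorname{gap}(M,T)\ \le\ \frac{T+1}2+\frac{\ln T}6 .$$

*Unless P = NP, the infimum of the ratios achievable in polynomial time under polytopal uncertainty lies between the same bounds. This holds separately for the $T$-stage Selection, Representatives Selection and Spanning Tree problems.*

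*(c) For every $M$ and $T$, $\operatorname{gap}(M,T)=\Theta(\min\{T,1+\log r\})$ with absolute constants, even if only product sets are allowed.*

## 6 Conclusions and open problems

Convexity does not keep the price of not knowing future costs bounded, but it limits this price to the order of $\min\{T,1+\log r\}$. With arbitrarily many stages, the worst price depends on the matroid only through its rank. Table 1 collects the bounds.

**Table 1.** Robust multi-stage matroid base problems under convex uncertainty.

| Setting | Guarantee relative to $LB$ | Lower bound on the worst ratio $OPT/LB$ | NP-hard to approximate within |
|---|---|---|---|
| rank $r$, any $T$ | $\Phi_r$ | $\Phi_r$, for every matroid | any constant, if $r$ is unbounded |
| $T$ stages, any rank | $\rho_T\le\frac{T+1}2+\frac{\ln T}6$ | $\lambda_T\ge\frac T2-\sqrt{T\ln T}$ | any $1\le\alpha<\lambda_T$ |
| product sets | $\min\{\rho_T,\Phi_r\}$ | $\Omega(\min\{T,1+\log r\})$ | ? |

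For a fixed number of stages, our bounds agree only in the leading term, and the exact worst ratio is open already for $T=3$. For product sets the leading constant is also unknown. Finally, Theorem 1 shows that no analysis against $LB$ can improve on $\Phi_r$, but it is not a complexity result. We do not know whether approximation within $o(\log r)$ is NP-hard when $T$ is part of the input.

## References

[1] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, Springer, 2009.

[2] M. Goerigk, D. Henke, L. Wulf. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.

[3] M. Goerigk, A. Kasperski, P. Zieliński. Robust two-stage combinatorial optimization problems under convex uncertainty. arXiv:1905.02469, 2019.

[4] M. Goerigk, S. Lendl, L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.

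[5] A. Gupta, V. Nagarajan, V. V. Vazirani. Thrifty algorithms for multistage robust optimization. arXiv:1302.5445, 2013.

[6] A. Gupta, K. Talwar, U. Wieder. Changing bases: multistage optimization for matroids and matchings. arXiv:1404.3768, 2014.

[7] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38, 2018. Also ECCC TR14-043.

[8] D. E. Hershkowitz, R. Ravi, S. Singla. Prepare for the expected worst: algorithms for reconfigurable resources under uncertainty. arXiv:1811.11635, 2018.

[9] H. Hoogeveen, M. Skutella, G. J. Woeginger. Preemptive scheduling with rejection. *Mathematical Programming* 94, 2003.

[10] N. Kämmerling, J. Kurtz. Oracle-based algorithms for binary two-stage robust optimization. arXiv:1905.05257, 2019.

[11] J. A. Soto. Matroid secretary problem in the random-assignment model. *SIAM Journal on Computing* 42, 2013.
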